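# Finite Termination of a Multipliers Method by Exchange of States and Controls, under Convexity or Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente's multipliers method, for problems with a state equation and bounds, uses a smooth penalty function that is exact only when its parameter is an exact multiplier for the state bounds. We show that such a parameter can be computed from an inexact solution if one may change which variables are called states.

We assume three continuous derivatives and work on a compact set with the solutions in its interior. We also assume either that the reduced problem is convex and has a multiplier, or that the solution is unique and some multiplier satisfies the second-order sufficient condition. We obtain a multipliers method with twice continuously differentiable subproblems. When these are solved globally, the method stops at a solution after finitely many iterations, from any initial multiplier. Nondegeneracy and strict complementarity are not required, and the convex case needs no growth condition.

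**Keywords.** Nonlinear programming, multipliers method, exact penalty function, finite termination, degeneracy, state constraints.

**AMS subject classifications.** 49M37, 90C25, 90C30

## 1 Introduction

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0, \tag{1}$$

where $x=(y,u)\in\mathbb R^n$ consists of $m$ states and $n-m$ controls, $c$ has $m$ components, and the partial Jacobian $c_y$ is nonsingular. Solving the state equation for $y=y(u)$ gives the reduced problem

$$\text{minimize } f(y(u),u)\quad\text{subject to}\quad y(u)\ge0,\quad u\ge 0. \tag{2}$$

General constraints $g(u)\ge0$, $h(u)=0$ fit this form with $y=(g,h,-h)$, after a translation that makes $u$ positive in the region of interest. The degeneracy so created does no harm here.

Vicente [19] proposed minimizing, over $x\ge0$, the function

$$P(x;z_y,\mu)=f(x)-c(x)^\top c_y(x)^{-\top}\big(\nabla_yf(x)-z_y\big)+\frac1{2\mu}\|c(x)\|^2,$$

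and then updating the estimate $z_y$ of the multipliers for $y\ge0$. For small fixed $\mu$ he proved local linear convergence under nondegeneracy, strict complementarity, and a second-order condition. See also [2]. The function $P$ is exact for the true value of $z_y$, but that value is normally reached only in the limit.

The definition of $P$ uses the distinction between states and controls only through the nonsingularity of $c_y$. Yet the distinction matters. Take $f=u^2/2$ and $c=y-u+1$. For $z_y\ge0$ the update of [19] is $z_y^+-1=\frac{\mu}{1+\mu}(z_y-1)$, which never terminates unless $z_y=1$. If $u$ is declared the state and its multiplier is set to zero, the penalty function becomes $\frac12(y+1)^2+\frac12(\frac1\mu-1)c^2$, which is exact for every $\mu<1$. We therefore ask: *can an exchange of states and controls make a multipliers method finite?*

At a nondegenerate solution one can choose the states among the inactive variables and give them zero multipliers. At a degenerate solution, zero multipliers may fail for every partition (Example 6.1). Our answer rests on a different observation. For a suitable partition, each state has a multiplier that is either necessarily zero or locally free. A small error in the free multipliers merely selects another exact multiplier.

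Under Assumptions 2.1–2.2, summarized in the abstract, we prove the following.

- From any sufficiently accurate approximate solution, linear programs, one projection, and pivoting produce such a partition. They also produce a parameter that is exactly the state part of a Lagrange multiplier (Theorem 4.1).
- For small $\mu$, one more minimization then solves (1). In the nonconvex case this needs a rough estimate of a multiplier satisfying the second-order condition (Corollary 4.1).
- Without that estimate, a multipliers method with globally solved subproblems still terminates finitely (Theorem 5.1).

The second-order hypothesis is also necessary for the existence of any twice continuously differentiable exact penalty function with quadratic growth (Theorem 6.1).

The classical multipliers method terminates finitely on linear and polyhedral programs, by results of Polyak and Tret'yakov [16] and Bertsekas [3], and more generally when the dual maximum is sharp [9]. Under second-order sufficiency alone, Fernández and Solodov [8] proved linear convergence from a nearby multiplier; see also [13]. The differentiable exact penalty functions of Fletcher [10], Glad and Polak [11], Di Pillo and Grippo [5], and Estrin, Friedlander, Orban, and Saunders [6] assume linearly independent active gradients. We know of no earlier finite termination theorem for a multipliers method with smooth subproblems under our hypotheses.

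Several of our tools have predecessors. Changes of basis are standard in reduced gradient methods [1]. Identification by a power of a residual comes from Facchinei, Fischer, and Kanzow [7]. Wright [20] used linear programs to find the strongly active constraints and an interior multiplier estimate. The closest idea is that of Izmailov and Solodov [14], who identify the rank of degenerate constraints to construct a regular optimality system. These identification results rely on a bound for the distance to the solution in terms of a residual. In our convex case no Hölder bound of this kind need hold, and Lemma 4.1 takes its place.

Sections 2 and 3 introduce the penalty functions and their properties. Section 4 describes the exchange and Section 5 the multipliers method. Section 6 discusses duality and the assumptions, and Section 7 concludes. The Appendix proves the required consequences of the optimality conditions.

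## 2 The penalty functions

**Assumptions 2.1** *The functions $f$ and $c$ are of class $C^3$ on an open set $\Omega$ on which $c_y$ is nonsingular. The set $X\subset\Omega$ is compact. The set $X^*$ of minimizers of $f$ among the feasible points in $X$ is nonempty and lies in the interior of $X$.*

Thus $X$ may be a large box, or a small box around a strict local minimizer. We call the points of $X^*$ solutions, denote their value by $f^*$, and put $X_+=\{x\in X:x\ge0\}$. Let

$$\ell(x,\lambda)=f(x)+c(x)^\top\lambda,\qquad w(x)=\begin{pmatrix}-c_y(x)^{-1}c_u(x)\\ \mathrm{Id}\end{pmatrix}.$$

For an index set $A$, we write $c_A$ for the corresponding columns of the Jacobian $\nabla c^\top$ and $w_A$ for the corresponding rows of $w$. The multipliers at a feasible point $x$ form the polyhedron

$$Z(x)=\{z\ge0:\ w(x)^\top(\nabla f(x)-z)=0,\ x^\top z=0\}.$$

Each $z\in Z(x)$ determines a unique $\lambda$ with $\nabla_x\ell(x,\lambda)=z$. It satisfies the *second-order sufficient condition* if $d^\top\nabla^2_{xx}\ell(x,\lambda)d>0$ for all $d\neq0$ such that

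$$\nabla c(x)^\top d=0,\qquad \nabla f(x)^\top d=0,\qquad d_i\ge0\ \text{ if }x_i=0. \tag{3}$$

On the null space of the Jacobian, $\nabla f(x)^\top d=z^\top d$.

**Assumptions 2.2** *One of the following holds.*

**(CV)** *The zeros of $c$ are the points $(y(u),u)$ with $u$ in an open convex set. On this set $f(y(u),u)$ is convex and every $y_i(u)$ is concave. Some solution has a multiplier.*

**(SO)** *$X^*=\{x^*\}$, and some multiplier at $x^*$ satisfies the second-order sufficient condition.*

Let $Z^+$ consist of all multipliers at solutions in case (CV), and of those satisfying the second-order sufficient condition in case (SO). Let $S^*$ be the set of indices $i$ such that $z_i>0$ for some multiplier at a solution. The next proposition is proved in the Appendix. Its parts (b) and (c) are variants of results of Mangasarian [15] and Rockafellar [17].

**Proposition 2.1** *Let Assumptions 2.1–2.2 hold.*

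*(a) The set $Z=Z(x^*)$ is the same for all $x^*\in X^*$, and $Z^+$ is nonempty and open relative to $Z$.*

*(b) The matrix $w_{S^*}(x^*)$ is the same for all $x^*\in X^*$.*

*(c) For every compact $K\subset Z^+$ there are $\rho,\gamma\ge0$ and a neighborhood $\mathcal N$ of $X^*$ such that*

$$f(\xi)+z^\top(x-\xi)+\frac\rho2\|x-\xi\|^2\ \ge\ f^*+\gamma\operatorname{dist}(\xi,X^*)^2 \tag{4}$$

*whenever $z\in K$, $x\ge0$, $\xi\in\mathcal N$, and $c(\xi)=0$. One can take $\rho=\gamma=0$ under (CV), and $\gamma>0$ under (SO).*

Let $Z^\circ$ be the set of multipliers that are positive on all of $S^*$. By convexity it is dense in $Z$. Define

$$L=\{t\in\mathbb R^n:\ w(x^*)^\top t=0,\ \ t_i=0\text{ for }i\notin S^*\}.$$

If $\zeta\in Z^\circ$, then $\zeta+t\in Z$ for all small $t\in L$. Hence $\operatorname{aff}Z=\zeta+L$.

A set $B$ of $m$ indices, with complement $N$, is a *basis* at $x$ if $c_B(x)$ is nonsingular. Equivalently, $w_N(x)$ is nonsingular, since both conditions say that no nonzero null vector of the Jacobian vanishes on $N$. Taking $x_B$ as the states gives, for $v\in\mathbb R^B$,

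$$\lambda_B(x,v)=-c_B(x)^{-\top}(\nabla_Bf(x)-v),\qquad P_B(x;v,\mu)=\ell(x,\lambda_B(x,v))+\frac1{2\mu}\|c(x)\|^2.$$

Stationarity of $P_B$ always refers to minimization over $x\ge0$.

## 3 Properties of the penalty functions

We first count how many conditions the parameter $v$ must satisfy exactly. The first assertion below is [19, Theorem 4.2].

**Theorem 3.1** *Let Assumptions 2.1–2.2 hold, let $B$ be a basis at $x^*\in X^*$, and put $R=S^*\cap B$. Then $x^*$ is stationary for $P_B(\cdot;v,\mu)$ if and only if $v=z_B$ for some $z\in Z$. These vectors $v$ form a polyhedron in the coordinate subspace $\mathbb R^R$, of codimension*

$$\operatorname{rank}w_{S^*}(x^*)-|S^*\cap N|. \tag{5}$$

*If this number is zero, then $t\mapsto t_R$ is a bijection from $L$ onto $\mathbb R^R$.*

**Proof:** Since $c(x^*)=0$, the gradient of $P_B$ at $x^*$ is $\nabla_x\ell(x^*,\lambda_B(x^*,v))$. This is the unique $z$ with $z_B=v$ and $w(x^*)^\top(\nabla f(x^*)-z)=0$. Stationarity means that it belongs to $Z$.

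The map $t\mapsto t_R$ is injective on $L$ because $w_N(x^*)$ is nonsingular. Since $\dim L=|S^*|-\operatorname{rank}w_{S^*}(x^*)$, the difference $|R|-\dim L$ equals (5). $\square$

We call $B$ *adapted* if (5) is zero. This means that the new controls include a maximal independent set of rows of $w_{S^*}(x^*)$.

**Theorem 3.2** *Let Assumptions 2.1–2.2 hold. Let $B$ be a basis at every solution, $K\subset Z^+$ compact, and $\rho$ as in (4). Fix $\mu>0$ such that*

$$\frac1\mu c_B(x^*)^\top c_B(x^*)-\nabla^2_{BB}\ell(x^*,\lambda_B(x^*,z_B))\succ\rho\,\mathrm{Id}\qquad(x^*\in X^*,\ z\in K). \tag{6}$$

*Then $X^*$ has a neighborhood in which, for all $z\in K$, every $x\ge0$ outside $X^*$ satisfies $P_B(x;z_B,\mu)>f^*$ and is not stationary. Under (SO), $P_B$ grows quadratically on $x\ge0$ near $x^*$.*

**Proof:** It suffices to work near one solution $x^*$. The implicit function theorem assigns to each nearby $x$ a unique nearby $\xi$ with $c(\xi)=0$ and $\xi_N=x_N$. Put

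$$e=(x-\xi)_B,\qquad x_s=x-s(x-\xi),\qquad \bar c_B=\int_0^1c_B(x_s)\,ds.$$

Then $c(x)=\bar c_Be$. Freeze $\lambda=\lambda_B(x,z_B)$ and expand $\ell(\xi,\lambda)=f(\xi)$ about $x$. Since $\nabla_B\ell(x,\lambda)=z_B$, we obtain

$$P_B(x;z_B,\mu)=f(\xi)+z^\top(x-\xi)+\tfrac12e^\top M(x,z)e, \tag{7}$$

where

$$M(x,z)=\frac1\mu\bar c_B^\top\bar c_B-2\int_0^1(1-s)\nabla^2_{BB}\ell(x_s,\lambda)\,ds.$$

The function $M$ is of class $C^1$, and $M(x^*,z)$ is the left side of (6). By (4), there is $\epsilon>0$ such that

$$P_B(x;z_B,\mu)\ge f^*+\gamma\operatorname{dist}(\xi,X^*)^2+\epsilon\|e\|^2$$

for all $z\in K$ and all $x\ge0$ near $x^*$. If $P_B\le f^*$, then $e=0$, so $x$ is feasible and belongs to $X^*$. Under (SO) the same inequality gives quadratic growth.

It remains to exclude other stationary points. Under (CV), write $\phi(u)=(y(u),u)$, $\xi=\phi(\bar u)$, and $x^*=\phi(u^*)$. Consider the path

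$$x(s)=\phi(\bar u+s(u^*-\bar u))+(1-s)(x-\xi).$$

Concavity gives $x(s)\ge(1-s)x+sx^*\ge0$. Along this path, (7) holds with $\xi$ replaced by the first summand and $e$ by $(1-s)e$. Since $f\circ\phi$ is convex and $x'(0)=\mathcal O(\|x-x^*\|)$,

$$\begin{aligned}
\frac{d}{ds}P_B(x(s))\Big|_{s=0}
&\le f^*-f(\xi)-z^\top(x-\xi)-e^\top Me+\mathcal O(\|e\|^2\|x-x^*\|)\\
&\le f^*-P_B(x)
\end{aligned}$$

for $x$ near $x^*$, uniformly in $z\in K$. At a stationary point the derivative is nonnegative. Thus $P_B(x)\le f^*$ and $x\in X^*$.

Under (SO), suppose that $x^j\to x^*$, $x^j\ne x^*$, are stationary for parameters $z^j\to z$ in $K$. Let $t_j=\|x^j-x^*\|$ and assume $(x^j-x^*)/t_j\to d$. With $H=\nabla^2P_B(x^*;z_B,\mu)$,

$$0\ge\nabla P_B(x^j;z_B^j,\mu)^\top(x^j-x^*)=(z^j)^\top x^j+t_j^2\big(d^\top Hd+o(1)\big).$$

Hence $d^\top Hd\le0$ and $z^\top d=0$. Since $x^*+sd\ge0$ for small $s>0$, this contradicts quadratic growth. $\square$

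Under (CV) we have $\rho=0$, and (6) is the positive definiteness condition of [19, Theorem 5.1].

## 4 The exchange of states and controls

For $\eta>0$, call $x\in X_+$ an *$\eta$-solution* if

$$\|c(x)\|\le\eta,\qquad f(x)\le f^*+\eta.$$

By compactness, $\eta$-solutions approach $X^*$ uniformly as $\eta\to0$.

This property can be certified without knowing $f^*$. Suppose that $x$ minimizes over $X_+$ a function $Q$ that equals $f$ where $c=0$. Then $Q(x)\le f^*$, so $x$ is an $\eta$-solution as soon as

$$\max\{\|c(x)\|,\ f(x)-Q(x)\}\le\eta. \tag{8}$$

For a matrix $A$ let $\sigma(A)=\min_{\|t\|=1}\|A^\top t\|$, with $\sigma(A)=\infty$ if $A$ has no rows. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$.

**Algorithm 4.1 (Exchange)** The input is an $\eta$-solution $x$, the number $\eta$, and any $p\in\mathbb R^n$. The output is $(B,R,z,v,\theta)$.

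1. Set $\tau=\eta^{1/4}$ and
$$Z_\tau=\{z:\ 0\le z_i\le1/\tau\text{ for all }i,\ \ \|w(x)^\top(\nabla f(x)-z)\|_\infty\le\tau,\ \ x^\top z\le\tau\}.$$
If $Z_\tau$ is empty, return the original states as $B$, with $R=\emptyset$, $z=p$, $v=p_B$, and $\theta\equiv1$.

2. Set $S=\{i:\max_{z\in Z_\tau}z_i\ge n\sqrt\tau\}$. Let $z$ be the Euclidean projection of $p$ onto
$$\{z\in Z_\tau:\ z_i\ge\sqrt\tau\text{ for }i\in S\}.$$

3. Choose $I\subset S$ with $\sigma(w_I(x))\ge\tau$, maximal under inclusion.

4. Select $|I|$ columns of $w_I(x)$ by QR factorization with column pivoting. Let $N$ consist of $I$ and the original controls whose columns were not selected. Let $B$ be its complement.

5. Set $R=S\cap B$, $v_R=z_R$, $v_{B\setminus R}=0$, and $\theta(\cdot)=\chi\big(\det w_N(\cdot)/\det w_N(x)\big)$.

The set in Step 2 is nonempty: if $S\neq\emptyset$, it contains the average of the $|S|$ maximizers. In Step 4, a unit vector orthogonal to the columns already selected has inner product of modulus at least $\sigma(w_I(x))/\sqrt n$ with some column. Every pivot is therefore at least this large. An original control in $I$ has a coordinate vector as its row, so its column must be selected. Thus $|N|=n-m$ and

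$$|\det w_N(x)|\ge\big(\sigma(w_I(x))/\sqrt n\big)^{|I|}, \tag{9}$$

where the right side is one if $I=\emptyset$.

The output defines the penalty function

$$P_B^\theta(\cdot;v,\mu)=f+\theta\,c^\top\lambda_B(\cdot,v)+\frac1{2\mu}\|c\|^2. \tag{10}$$

Products with $\theta$ are taken to be zero where $\theta=0$. The cutoff removes the points at which $B$ is not a basis, so (10) is of class $C^2$ on all of $\Omega$. It equals $f$ where $c=0$.

Under (CV), the distance from an $\eta$-solution to $X^*$ may tend to zero more slowly than any power of $\eta$. The multipliers nevertheless satisfy the optimality conditions at that point with a controlled error.

**Lemma 4.1** *Let Assumptions 2.1–2.2 hold. There is $\kappa$ such that, for all small $\eta$, all $\eta$-solutions $x$, and all $z\in\operatorname{aff}Z$,*

$$\|w(x)^\top(\nabla f(x)-z)\|+|x^\top z|\le\kappa(1+\|z\|)\sqrt\eta.$$

**Proof:** The quantities inside the norm and the absolute value are affine in $z$. By Proposition 2.1(a), finitely many points of $Z^+$ affinely span $\operatorname{aff}Z$. It is therefore enough to treat a fixed $z\in Z^+$.

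Write $x=(y,u)$, and let $\phi$ parametrize the nearby zeros of $c$ by the original controls. Then $\xi=\phi(u)$ satisfies $x-\xi=\mathcal O(\eta)$. By compactness of $X^*$, for small $\eta$ the map $\phi$ is defined on a ball of fixed radius about $u$, takes values in $\mathcal N$, and has uniformly bounded first and second derivatives. By (4),

$$F(u',x')=f(\phi(u'))+z^\top(x'-\phi(u'))+\frac\rho2\|x'-\phi(u')\|^2-f^*$$

is nonnegative for $x'\ge0$. Also $F(u,x)=\mathcal O(\eta)$. For every unit vector $d$,

$$0\le F(u+\sqrt\eta\,d,x)=\sqrt\eta\,\nabla_{u'}F(u,x)^\top d+\mathcal O(\eta).$$

Consequently

$$\nabla_{u'}F(u,x)=w(\xi)^\top\big(\nabla f(\xi)-z-\rho(x-\xi)\big)=\mathcal O(\sqrt\eta).$$

Replacing $\xi$ by $x$ gives the first estimate. The second follows from $z^\top x\ge0$ and

$$0\le F(u,(1-\sqrt\eta)x)=-\sqrt\eta\,z^\top x+\mathcal O(\eta).\qquad\square$$

**Theorem 4.1** *Let Assumptions 2.1–2.2 hold. There are positive constants $\bar\eta,\kappa_1,\kappa_2$ and a neighborhood $\mathcal N_0$ of $X^*$ such that, for every input with $\eta\le\bar\eta$, Algorithm 4.1 has the following properties.*

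*(a) $S=S^*$, and $B$ is an adapted basis at every solution.*

*(b) $|\det w_N(x)|\ge\kappa_1$, and $\theta=1$ on $\mathcal N_0$.*

*(c) There is an exact multiplier $z'\in Z$ with $z'_B=v$ and $\|z'-z\|\le\kappa_2\tau$.*

*Moreover, for each $\zeta\in Z^\circ$ and all $\eta$ below a threshold depending on $\zeta$,*

$$\|z-\zeta\|\le\|p-\zeta\|. \tag{11}$$

**Proof:** Since $\sqrt\eta=\tau^2$, Lemma 4.1 shows that each fixed point of $Z$ belongs to $Z_\tau$ for small $\eta$. We claim that, conversely,

$$\operatorname{dist}(q,Z)=\mathcal O(\tau)\quad\text{uniformly in }x\text{ and }q\in Z_\tau. \tag{12}$$

Otherwise there are $\eta_j\to0$, $\eta_j$-solutions $x^j\to x^*\in X^*$, and $q^j\in Z_{\tau_j}$ such that $\delta_j=\operatorname{dist}(q^j,Z)$ satisfies $\delta_j/\tau_j\to\infty$. The projection $\hat q^j$ of $q^j$ onto $Z$ has norm $\mathcal O(1/\tau_j)$. Lemma 4.1 and the definition of $Z_{\tau_j}$ give $w(x^j)^\top(\hat q^j-q^j)=\mathcal O(\tau_j)$. Hence

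$$w(x^*)^\top(\nabla f(x^*)-q^j)=w(x^*)^\top(\hat q^j-q^j)=\mathcal O(\tau_j)+o(\delta_j).$$

For large $j$ we have $x^*\le2x^j$, so $0\le(x^*)^\top q^j\le2\tau_j$. Hoffman's theorem [12] bounds the distance to a fixed nonempty polyhedron by a constant times the violation of its defining system. Applied to $Z(x^*)$, it gives $\delta_j=\mathcal O(\tau_j)+o(\delta_j)$. This contradiction proves (12).

By (12), the components outside $S^*$ are $\mathcal O(\tau)$ throughout $Z_\tau$, and so are smaller than $n\sqrt\tau$. On the other hand, any fixed $\zeta\in Z^\circ$ eventually lies in $Z_\tau$ and has $\zeta_i\ge n\sqrt\tau$ on $S^*$. Thus $S=S^*$. The point $\zeta$ then belongs to the convex set in Step 2, which proves (11).

Consider next a subset $A\subset S^*$. If the rows of $w_A(x^*)$ are dependent, some unit vector $t\in L$ is supported in $A$. Applying Lemma 4.1 to $\zeta$ and $\zeta+t$ gives

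$$\sigma(w_A(x))\le\|w(x)^\top t\|=\mathcal O(\tau^2).$$

If the rows are independent, $\sigma(w_A(x))$ is bounded away from zero near $X^*$. For small $\eta$, Step 3 therefore selects a maximal independent set of rows of $w_{S^*}(x^*)$, and (9) supplies $\kappa_1$.

By Proposition 2.1(b), $w_N$ is constant on $X^*$ whenever $N$ consists of indices in $S^*$ and original controls. Choose $\mathcal N_0$ so that each of these finitely many determinants varies by at most $\kappa_1/2$ on $\mathcal N_0$. For small $\eta$ we have $x\in\mathcal N_0$, and hence $\det w_N(\cdot)/\det w_N(x)\ge1/2$ there. This proves (b) and shows that $B$ is a basis at every solution. The rows of $w_N(x^*)$ are independent, so maximality gives $S^*\cap N=I$. This proves (a).

Finally, let $\hat z$ be the projection of $z$ onto $Z$. By Theorem 3.1 there is $t\in L$ with $t_R=(z-\hat z)_R$. By (12), and since there are finitely many bases, $t=\mathcal O(\tau)$. The vector $z'=\hat z+t$ lies in $\operatorname{aff}Z$, vanishes outside $S^*$, and satisfies $z'_B=v$ and $z'-z=\mathcal O(\tau)$. On $S^*$ we have $z_i'\ge\sqrt\tau-\mathcal O(\tau)>0$. Hence $z'\in Z$. $\square$

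The components $z'_I$ remain unknown. They are not needed, because they belong to the new controls.

**Theorem 4.2** *Let Assumptions 2.1–2.2 hold and let $K\subset Z^+$ be compact. There is $\bar\mu>0$ such that, for every $(B,\theta)$ produced with $\eta\le\bar\eta$,*

$$P_B^\theta(x;\zeta_B,\mu)>f^*\qquad(x\in X_+\setminus X^*,\ \ \zeta\in K,\ \ 0<\mu\le\bar\mu). \tag{13}$$

**Proof:** Choose $\mu'$ satisfying (6) for every $B$ that is a basis throughout $X^*$. Theorem 3.2 gives (13) for $\mu=\mu'$ on an open neighborhood $\mathcal N_1\subset\mathcal N_0$ of $X^*$. The inequality persists there for smaller $\mu$.

On the support of $\theta$ we have $|\det w_N|\ge\kappa_1/4$. By compactness, $\|\theta\lambda_B(\cdot,\zeta_B)\|$ is bounded on $X$ by a constant $\kappa_3$ independent of $B$, $\theta$, and $\zeta\in K$. Therefore

$$P_B^\theta\ge f-\kappa_3\|c\|+\frac1{2\mu}\|c\|^2.$$

The right side is continuous in $x$ and nondecreasing as $\mu$ decreases. At each point of the compact set $X_+\setminus\mathcal N_1$ it eventually exceeds $f^*$. A finite subcover yields $\bar\mu\le\mu'$. $\square$

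**Corollary 4.1** *Let Assumptions 2.1–2.2 hold. Let $z^*\in Z^+$ and $\delta>0$ satisfy*

$$K=\{z\in Z:\|z-z^*\|\le4\delta\}\subset Z^+.$$

*Under (CV), every $\delta$ qualifies. There are $\hat\eta,\bar\mu>0$ such that, if Algorithm 4.1 is applied with $\eta\le\hat\eta$ and $\|p-z^*\|\le\delta$, then*

$$\operatorname*{argmin}_{X_+}P_B^\theta(\cdot;v,\mu)=X^*\qquad(0<\mu\le\bar\mu).$$

**Proof:** Fix $\zeta\in Z^\circ$ within $\delta$ of $z^*$. For small $\eta$, (11) gives $\|z-\zeta\|\le2\delta$, and Theorem 4.1(c) gives $v=z_B'$ with $z'\in K$. Apply Theorem 4.2. $\square$

This provides a termination step for the method of [19], with subproblems solved over $X_+$. If its constraint residuals tend to zero and its multipliers converge to a point of $Z^+$, then (8) certifies $\eta$-solutions with $\eta\to0$. From any sufficiently late iterate, one exchange and one minimization with $\mu\le\bar\mu$ solve (1).

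By Theorem 3.2, that last problem has no spurious stationary points near $X^*$. Under (SO) it is nondegenerate and satisfies second-order sufficiency, even if (1) is degenerate. With $C^4$ data it is thus covered by the local theory of Newton's method in [4].

## 5 The multipliers method

Under (SO), the exact multiplier of Theorem 4.1 need not lie in $Z^+$. The following update removes the need for a good initial estimate.

**Algorithm 5.1 (Multipliers method with exchange)**

1. Choose $z^0\in\mathbb R^n$ and positive sequences $\{\eta_k\}$, $\{\mu_k\}$, $\{\alpha_k\}$. Let $B_0$ be the original states, $R_0=\emptyset$, $v^0=z^0_{B_0}$, and $\theta_0\equiv1$.

2. For $k=0,1,2,\ldots$, set $\mu=\mu_k$ and do

   2.1 Compute a global minimizer $x^k$ of $Q=P_{B_k}^{\theta_k}(\cdot;v^k,\mu)$ over $X_+$. If $c(x^k)=0$, stop.

   2.2 If (8) fails for $x=x^k$ and $\eta=\eta_k$, halve $\mu$ and return to Step 2.1.

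   2.3 Let $g^k\in\mathbb R^n$ agree with $\theta_k(x^k)c_{B_k}(x^k)^{-1}c(x^k)$ on $R_k$ and vanish elsewhere. Set
   $$p^k=z^k+\alpha_k\,g^k/\|g^k\|,$$
   or $p^k=z^k$ if $g^k=0$.

   2.4 Apply Algorithm 4.1 to $(x^k,\eta_k,p^k)$ to obtain $(B_{k+1},R_{k+1},z^{k+1},v^{k+1},\theta_{k+1})$.

**Theorem 5.1** *Let Assumptions 2.1–2.2 hold. Every iteration of Algorithm 5.1 uses finitely many minimizations, and a point at which the algorithm stops belongs to $X^*$.*

*Fix $\zeta\in Z^+\cap Z^\circ$. There are $\hat\eta,\bar\mu,r>0$, independent of $z^0$ and of the three sequences, with the following property. Suppose that $\eta_k\le\hat\eta$, $\mu_k\le\bar\mu$, and $\alpha_k\le r$ for $k\ge k_0$. If iteration $k_1>k_0$ is completed without stopping, then*

$$r\sum_{k=k_0+1}^{k_1}\alpha_k\le\|p^{k_0}-\zeta\|^2. \tag{14}$$

**Proof:** Within one iteration, the middle term of (10) is bounded on $X$ by $\Gamma\|c\|$, with $\Gamma$ independent of $\mu$. Since $Q(x^k)\le f^*$, we have $c(x^k)\to0$ as $\mu\to0$. Also $f(x^k)-Q(x^k)\le\Gamma\|c(x^k)\|$. Thus (8) holds after finitely many halvings. If the algorithm stops, $x^k$ is feasible and $f(x^k)=Q(x^k)\le f^*$, so $x^k\in X^*$.

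Choose $r_0>0$ such that

$$K=\{\zeta+t:\ t\in L,\ \|t\|\le r_0\}\subset Z^+.$$

By Theorem 3.1 there is $r>0$ such that, for every adapted basis, each vector of $\mathbb R^R$ of norm at most $r$ equals $t_R$ for some $t\in L$ with $\|t\|\le r_0$. Take $\bar\mu$ from Theorem 4.2, and take $\hat\eta\le\bar\eta$ small enough for (11).

Let $k_0<k\le k_1$, and write $B=B_k$, $R=R_k$, $\theta=\theta_k$. The point $x^k$ is infeasible. For every $\zeta'\in K$, (13) gives

$$P_B^\theta(x^k;\zeta'_B,\mu)>f^*\ge P_B^\theta(x^k;v^k,\mu).$$

The function (10) is affine in $v$ with gradient $\theta c_B^{-1}c$. Both $\zeta_B'$ and $v^k$ vanish outside $R=S^*\cap B$, and $v_R^k=z_R^k$. Subtracting, we find

$$(g^k)^\top(\zeta'-z^k)>0\qquad(\zeta'\in K).$$

In particular $g^k\ne0$. Choosing $\zeta'=\zeta+t$ with $t_R=-r\,g_R^k/\|g^k\|$ yields

$$(g^k)^\top(\zeta-z^k)>r\|g^k\|.$$

Together with (11), this gives

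$$\|p^k-\zeta\|^2\le\|z^k-\zeta\|^2-2r\alpha_k+\alpha_k^2\le\|p^{k-1}-\zeta\|^2-r\alpha_k.$$

Summation proves (14). $\square$

**Corollary 5.1** *Let Assumptions 2.1–2.2 hold and let $z^0$ be arbitrary.*

*(a) If $\eta_k,\mu_k,\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then Algorithm 5.1 stops at a solution after finitely many minimizations.*

*(b) With constant parameters $\eta_k\equiv\eta\le\hat\eta$, $\mu_k\equiv\mu_0\le\bar\mu$, and $\alpha_k\equiv\alpha\le r$, it stops at an iteration $k\le1+\|z^0-\zeta\|^2/(r\alpha)$.*

**Proof:** Both statements follow from (14). For (b), take $k_0=0$ and note that $p^0=z^0$. $\square$

## 6 Dual interpretation and necessity of the assumptions

Following [19, Section 6], consider the dual function

$$d_\mu(v)=\min_{x\in X_+}P_B^\theta(x;v,\mu),\qquad v\in\mathbb R^R.$$

It is concave and bounded above by $f^*$, and Step 2.3 is a normalized supergradient step. Such steps are known to terminate when the optimal set has interior [18], and the last estimate in the proof of Theorem 5.1 is that classical argument.

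The exchange is what creates the interior. By Theorems 3.1, 4.1, and 4.2, for small $\mu$ and $\eta$ the function $d_\mu$ equals $f^*$ on a ball of $\mathbb R^R$. For a basis that is not adapted, Theorem 3.1 confines the exact parameters to a proper affine subspace.

We next show that the hypotheses on the multipliers are forced by smooth exactness.

**Theorem 6.1** *Let Assumptions 2.1 hold and let $x^*\in X^*$. Let $Q$ be of class $C^2$ near $x^*$ and equal to $f$ where $c=0$. If $x^*$ is a local minimizer of $Q$ on $x\ge0$, then $z=\nabla Q(x^*)$ belongs to $Z(x^*)$. If $Q$ grows quadratically there, then $z$ satisfies the second-order sufficient condition.*

**Proof:** Minimality gives $z\ge0$ and $z^\top x^*=0$. Differentiating $Q=f$ along the manifold $c=0$ gives $w(x^*)^\top(\nabla f(x^*)-z)=0$. Hence $z\in Z(x^*)$.

Let $\lambda$ correspond to $z$. The function $Q-\ell(\cdot,\lambda)$ vanishes on the manifold and has zero gradient at $x^*$. Its Hessian form at $x^*$ therefore vanishes on the tangent space. If $d\ne0$ satisfies (3), then $x^*+sd\ge0$ for small $s>0$ and $z^\top d=0$. Quadratic growth gives

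$$d^\top\nabla^2_{xx}\ell(x^*,\lambda)d=d^\top\nabla^2Q(x^*)d>0.\qquad\square$$

Thus, for a unique solution, Algorithm 5.1 with the parameters of Corollary 5.1(a) is finite whenever any such $Q$ with quadratic growth exists.

Finally, exchanges alone do not suffice: nonzero multipliers for the states may be unavoidable.

**Example 6.1** Let

$$f=u_1+\tfrac23(u_2-1)^2-\tfrac13(u_3-1)^2,\qquad c=y-u_1-(u_2-1)^2+(u_3-1)^2.$$

For every $t$,

$$f+tc=ty+(1-t)u_1+(\tfrac23-t)(u_2-1)^2+(t-\tfrac13)(u_3-1)^2.$$

Taking $t=1/2$ shows that $x^*=(0,0,1,1)$ is the unique solution and that (SO) holds. The only bases at $x^*$ are $\{y\}$ and $\{u_1\}$. Their penalty functions are $f+tc+c^2/(2\mu)$, with $t=v$ and $t=1-v$, respectively. On $y=u_1=0$ the term $c^2$ is of fourth order at $x^*$. Hence, for either basis and any $\mu$, local exactness requires $1/3\le v\le2/3$.

## 7 Conclusions and future work

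Under convexity with a multiplier, or second-order sufficiency at one multiplier of a unique solution, the dependence of Vicente's penalty function on an unknown parameter can be overcome in finitely many steps. After the exchange, the multipliers that would have to be computed exactly either vanish or belong to the controls, where they do not enter the function.

Our results count exact minimizations of smooth functions, not arithmetic operations. The thresholds depend on the problem, through Hoffman constants and the nonzero singular values of submatrices of $w$, and we have not tested the method numerically. Natural next questions are a version of Algorithm 5.1 that uses only stationary points of its subproblems, and an extension to nonconvex problems with several solutions whose multipliers differ.

## 8 Appendix

**Proof of Proposition 2.1 under (CV):** Write $\phi(u)=(y(u),u)$, and let $z\in Z(x^*)$ with $x^*=\phi(u^*)\in X^*$. The function $f(\phi(u))-z^\top\phi(u)$ is convex and stationary at $u^*$. Therefore

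$$f(\phi(u))-z^\top\phi(u)\ge f^*\quad\text{for all }u. \tag{15}$$

Adding $z^\top x\ge0$ proves (c).

At any feasible point $\phi(u)$ with value at most $f^*$, (15) forces $z^\top\phi(u)=0$ and holds with equality. Thus $u$ minimizes the left side of (15), and $z\in Z(\phi(u))$. This proves (a).

Let $\phi(u')$ and $\phi(u'')$ be solutions and let $i\in S^*$. The segment $[u',u'']$ gives feasible points with value at most $f^*$, so $\phi_i$ vanishes on it. The tangent affine majorant of the concave function $\phi_i$ at $u'$ consequently also touches it at $u''$. Hence $\nabla\phi_i(u')=\nabla\phi_i(u'')$. These gradients are the $i$th rows of $w$, which proves (b). $\square$

**Proof of Proposition 2.1 under (SO):** Part (b) is trivial. Part (a) holds because the closed cone (3) is independent of $z$ and the Hessian depends continuously on $z$.

Suppose that (c) fails. Then there are $z^j\to z$ in $K$, points $\xi^j\to x^*$ with $c(\xi^j)=0$, and $x^j\ge0$ that violate (4) with $\rho=j$ and $\gamma=1/j$. Necessarily $t_j=\|\xi^j-x^*\|>0$. We may assume that $(\xi^j-x^*)/t_j\to d$, and then $\nabla c(x^*)^\top d=0$.

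Let $\lambda^j\to\lambda$ correspond to $z^j\to z$. The function $\ell(\xi,\lambda^j)-(z^j)^\top\xi$ has value $f^*$ and zero gradient at $x^*$. Expanding it to second order in the violated inequality gives

$$\frac12d^\top\nabla^2_{xx}\ell(x^*,\lambda)d+\frac{(z^j)^\top x^j}{t_j^2}+\frac j2\,\frac{\|x^j-\xi^j\|^2}{t_j^2}\le o(1).$$

The last two terms on the left are nonnegative. They are therefore bounded, and $d^\top\nabla^2_{xx}\ell(x^*,\lambda)d\le0$. It follows that $(x^j-x^*)/t_j\to d$, so $d_i\ge0$ whenever $x_i^*=0$, and that $z^\top d=\lim_j(z^j)^\top x^j/t_j=0$. The unit vector $d$ thus satisfies (3), contradicting $z\in Z^+$. $\square$
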